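# Equilibrium Distributions of Processes with a Given Local Dependence Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Niemiro and Rajkowski proved that c-separation in the local dependence graph of an ergodic stationary Markov chain implies conditional independence. We strengthen this conclusion to a representation. In distribution, each component is a function of independent variables attached to the sources of the graph from which it can be reached. The representation needs only a trivial remote past, and it also holds for continuous time Bayesian networks and diffusions. It is optimal: for real-valued components it describes exactly the weak closure of the set of equilibrium distributions. We also determine the graphs for which c-separation accounts for all closed constraints on the equilibrium. The answers for the weak topology and for total variation are different.

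**Keywords:** local dependence graphs, stationary distributions, c-separation, latent variables, Bell inequalities

## 1. Introduction

Granger (1969) and Schweder (1970) described influence between the components of a process by asking whose past is needed to predict whose present. The answer can be recorded in a directed graph, in which cycles stand for feedback (Nodelman et al., 2002; Didelez, 2007; Niemiro, 2024). Often a system can be measured only once, after it has reached equilibrium. One then needs to know what the graph says about the stationary distribution.

Niemiro and Rajkowski (2023, Theorem 3.4) introduced c-separation for this purpose. For an ergodic stationary Markov chain, they showed that it implies conditional independence both at a fixed time and between whole trajectories. We call this the *c-separation theorem*. They conjectured a converse and left the continuous time case open. Boege et al. (2024) found all conditional independences that the graph forces on the stationary law of a diffusion with constant diagonal noise. Drazkowski (2026) showed that their criterion agrees with c-separation and studied its completeness for stationary time series. Linear models are treated by Varando and Hansen (2020) and Recke et al. (2026). The nonparametric results in this line of work concern conditional independence. They do not say which distributions can be equilibria.

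For static models with latent variables, conditional independence is known to be only part of the picture. Variables that are functions of independent hidden causes also satisfy inequalities of Bell's type (Fritz, 2012; Evans, 2016). With finite alphabets these models are closed sets (Rosset et al., 2018), characterised by the inflation hierarchy (Navascués and Wolfe, 2020).

We show that one such model describes the equilibria of a local dependence graph. Theorem 3.3 places every equilibrium in this model, and does the same for the law of the trajectories. It contains the c-separation theorem on Polish state spaces, removes the Markov and stationarity assumptions in discrete time, and covers continuous time. Theorem 3.5 is the converse. In particular, it identifies the weak closure of the set of equilibria of Markov chains, and of diffusions with unit noise.

Theorem 3.8 determines the graphs for which the fixed-time part of the c-separation theorem cannot be improved. There are exactly two obstructions. One is Bell's inequality. The other comes from the dynamics and is visible only in total variation. It can distinguish graphs with identical c-separations, which is relevant to learning a graph from equilibrium data.

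## 2. The setup

Let $\mathcal G$ be a directed graph on a set $\mathcal V$ of $n$ nodes. Cycles are allowed, and every node has a self-loop. The sets $\mathrm{pa}(v)$ of parents and $\mathrm{an}(v)$ of ancestors both contain $v$. Node $v$ has a Polish state space $\mathbb S_v$ with at least two points, and $\mathbb S=\prod_v\mathbb S_v$.

We consider processes $\mathbf X=(X_v(t))$ indexed by $t\in\mathbb Z$ or $t\in\mathbb R$. A stationary process on the half-line always has such a two-sided extension. The trajectory of node $v$ is denoted by $\mathbf X_v$. In continuous time, trajectories are right-continuous and are identified with their restrictions to rational times. Thus $\mathbf X_v$ always takes values in a countable product of Polish spaces. Put $\mathcal F_s=\sigma(X(t):t\le s)$. The *remote past* is $\mathcal F_{-\infty}=\bigcap_s\mathcal F_s$.

**Definition 2.1** *We call $\mathcal G$ a **local dependence graph** for $\mathbf X$ in each of the following cases.*

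*(D) Time is discrete, and for all $t$ and all Borel sets $E_v$,*
$$\mathbb P\big(X_v(t)\in E_v\text{ for all }v\mid\mathcal F_{t-1}\big)=\prod_v\mathbb P\big(X_v(t)\in E_v\mid X_{\mathrm{pa}(v)}(s),\,s<t\big).$$

*(J) The process is a continuous time Bayesian network (CTBN). This is a homogeneous Markov jump process on a finite set $\mathbb S$, in which one component jumps at a time and the rates of $v$ depend only on $x_{\mathrm{pa}(v)}$.*

*(S) The process is a diffusion*
$$dX_v=b_v(X_{\mathrm{pa}(v)})\,dt+\sigma_v(X_{\mathrm{pa}(v)})\,dW_v,$$
*with Lipschitz coefficients and independent Brownian motions $W_v$.*

**Definition 2.2** *An **equilibrium** of a homogeneous Markov process with transition kernels $P^t$ is a stationary law $\pi$ such that $P^t(x,\cdot)\to\pi$ weakly for $\pi$-almost every $x$. We write $\mathrm{Eq}(\mathcal G)$ for the set of equilibria of discrete time chains on $\mathbb S$ with kernels*
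$$P(x,dy)=\prod_vP_v(x_{\mathrm{pa}(v)},dy_v).\tag{1}$$

This is a weak form of ergodicity. The processes constructed for our converse results converge in total variation from every starting point, so the results also hold under that stronger definition. We use $\|\mu-\nu\|=\sup_E|\mu(E)-\nu(E)|$.

## 3. Constraints on Equilibrium Distributions

A *trail* is a sequence of distinct nodes joined by arrows of either direction. An inner node $v$ is a *collider* if the trail has the form $\to v\leftarrow$ there. Throughout, $\mathcal A,\mathcal B,\mathcal C$ are disjoint sets of nodes.

**Definition 3.1** (Niemiro and Rajkowski, 2023) *The sets $\mathcal A$ and $\mathcal B$ are **c-separated** by $\mathcal C$, written $\mathcal A\perp_c\mathcal B\mid\mathcal C$, if each trail between them has a collider outside $\mathrm{an}(\mathcal C)$.*

Let $\mathrm{CI}(\mathcal G)$ be the set of laws on $\mathbb S$ under which $X_{\mathcal A}\perp\!\!\!\perp X_{\mathcal B}\mid X_{\mathcal C}$ whenever $\mathcal A\perp_c\mathcal B\mid\mathcal C$. The fixed-time part of the c-separation theorem places equilibria in $\mathrm{CI}(\mathcal G)$. We now define a smaller set.

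A *source* is a strongly connected component of $\mathcal G$ that no arrow enters from outside. Number the sources $1,\dots,k$ and choose a node $r_j$, the *root*, in the $j$th source. Put
$$J(v)=\{j:r_j\in\mathrm{an}(v)\}.$$
These sets are nonempty, $J(r_j)=\{j\}$, and $u\in\mathrm{an}(v)$ implies $J(u)\subseteq J(v)$. Two nodes have a common ancestor exactly when their sets $J$ intersect.

**Definition 3.2** *A law on a product of Polish spaces indexed by $\mathcal V$ is a **source law** if it is the law of*
$$Y_v=f_v\big(U_j:j\in J(v)\big),\qquad v\in\mathcal V,\tag{2}$$
*where $U_1,\dots,U_k$ are independent and uniform on $[0,1]$ and the $f_v$ are Borel. The set of source laws on $\mathbb S$ is denoted by $\mathrm{Src}(\mathcal G)$.*

Allowing arbitrary independent $U_j$ in standard Borel spaces gives the same set. Source laws remain source laws when Borel maps are applied to the individual components. In the terminology of Fritz (2012), they are the classical correlations of a correlation scenario.

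**Example** *We use the following three graphs, with self-loops omitted:*
$$\mathcal G_1:\ x\to a\leftarrow s\to b\leftarrow y,$$
$$\mathcal G_2:\ a\leftarrow r\to b\leftarrow s\to c,\qquad\quad \mathcal G_3:\ r\to a\to b\leftarrow c\leftarrow s.$$
*In both $\mathcal G_2$ and $\mathcal G_3$ we have $J(r)=J(a)=\{1\}$, $J(s)=J(c)=\{2\}$ and $J(b)=\{1,2\}$. These two graphs have the same source laws.*

**Theorem 3.3** *Let $\mathcal G$ be a local dependence graph for $\mathbf X$ in any of the senses (D), (J), (S).*

*(a) The conditional law of $(\mathbf X_v)_{v\in\mathcal V}$ given $\mathcal F_{-\infty}$ is almost surely a source law.*

*(b) If $\mathcal F_{-\infty}$ is trivial, then the laws of $(\mathbf X_v)_{v\in\mathcal V}$ and of $X(0)$ are source laws. This applies to every stationary Markov process whose one-time law is an equilibrium.*

**Corollary 3.4** *We have $\mathrm{Eq}(\mathcal G)\subseteq\mathrm{Src}(\mathcal G)\subseteq\mathrm{CI}(\mathcal G)$. In the setting of Theorem 3.3(b), $\mathcal A\perp_c\mathcal B\mid\mathcal C$ implies $X_{\mathcal A}(T)\perp\!\!\!\perp X_{\mathcal B}(T)\mid X_{\mathcal C}(T)$ for every set of times $T$.*

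The choices $T=\{0\}$ and $T=\{0,1,\dots\}$ give the c-separation theorem. The next result shows that the conclusion about $X(0)$ in Theorem 3.3 is best possible.

**Theorem 3.5**

*(a) A law is a source law if and only if it is the image, under componentwise Borel maps, of the equilibrium of a chain (1) on some Polish state spaces.*

*(b) Let $\mathbb S_v=\mathbb R$ for all $v$. Then $\mathrm{Src}(\mathcal G)$ is the weak closure of each of the following sets:*

- *$\mathrm{Eq}(\mathcal G)$;*
- *the equilibria of CTBNs (J) whose state spaces are finite subsets of $\mathbb R$;*
- *the equilibria of diffusions (S) with smooth drift and $\sigma_v\equiv1$.*

*(c) Let the state spaces be all $\mathbb N_0$ or all $\mathbb R$. Suppose that $\mathcal O\subseteq\mathcal V$ contains at most one entire source. Then the $\mathcal O$-marginals of source laws form the total variation closure of the $\mathcal O$-marginals of $\mathrm{Eq}(\mathcal G)$.*

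**Corollary 3.6** *With real state spaces, two graphs on $\mathcal V$ have the same weak closure of equilibria if and only if they have the same c-separations.*

**Remark** *Taking closures is necessary. For $a\to c\to b$, part (c) shows that every law is a total variation limit of equilibria. Yet if $X_c$ is constant under an equilibrium, the stationary process satisfies (D) without the arrow $c\to b$. Corollary 3.4 then forces $X_a\perp\!\!\!\perp X_b$.*

Two configurations decide whether the inclusions in Corollary 3.4 remain strict after taking closures.

**Definition 3.7** *Nodes $a,b$ form a **crossing pair** if $J(a)$ and $J(b)$ intersect and neither contains the other. Nodes $a,c,b,b'$, with $b=b'$ allowed, form a **blind quadruple** if*
$$J(a)\cap J(c)=\varnothing,\qquad J(a)\cup J(c)\subseteq J(b)\cap J(b'),\qquad a\notin\mathrm{an}(b),\qquad c\notin\mathrm{an}(b').$$

**Example** *The graph $\mathcal G_1$ has the crossing pair $a,b$. The graph $\mathcal G_2$ has no crossing pair, but it has the blind quadruple $a,c,b,b$. The graph $\mathcal G_3$ has neither.*

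**Theorem 3.8**

*(a) $\mathrm{Src}(\mathcal G)=\mathrm{CI}(\mathcal G)$ if and only if there is no crossing pair. Hence, with real state spaces, $\mathrm{Eq}(\mathcal G)$ is weakly dense in $\mathrm{CI}(\mathcal G)$ exactly in this case.*

*(b) If there is a blind quadruple, then some $\mu\in\mathrm{Src}(\mathcal G)$ satisfies $\|\pi-\mu\|>10^{-4}$ for all $\pi\in\mathrm{Eq}(\mathcal G)$.*

*(c) Let the state spaces be all $\mathbb N_0$ or all $\mathbb R$. Then $\mathrm{Eq}(\mathcal G)$ is dense in $\mathrm{CI}(\mathcal G)$ in total variation if and only if there is neither a crossing pair nor a blind quadruple.*

The first sentence of (a) concerns static latent variable models and is close to results of Fritz (2012) and Evans (2023). We include its short proof. The extra constraint behind it is the inequality of Clauser et al. (1969).

To state that inequality, take a crossing pair, and let $x=r_i$ and $y=r_j$ with $i\in J(a)\setminus J(b)$ and $j\in J(b)\setminus J(a)$. Let each $Y_v$ be a $\{0,1\}$-valued function of $X_v$. Then every equilibrium satisfies
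$$\sum_{p,q\in\{0,1\}}\mathbb P\big(Y_a\oplus Y_b=pq\mid Y_x=p,\ Y_y=q\big)\le3,\tag{3}$$
provided the conditioning events have positive probability. Here $\oplus$ is addition modulo 2.

**Remark** *Corollary 3.6 fails in total variation. The graphs $\mathcal G_2$ and $\mathcal G_3$ have the same c-separations, but by part (c) their sets of equilibria have different closures.*

## 4. Proofs

We write $j(v)=\min J(v)$ and call it the *level* of $v$. For each $j$, fix a tree of shortest directed paths from $r_j$ to its descendants. Let $p_j(v)$ be the parent of $v\ne r_j$ in this tree, and let $d_j(v)<n$ be the depth of $v$.

The first lemma is the known relation between c-separation and common ancestors; compare Boege et al. (2024) and Drazkowski (2026).

**Lemma 4.1** *$\mathcal A\perp_c\mathcal B\mid\mathcal C$ holds if and only if $\mathcal C$ has a partition $\mathcal C_1,\mathcal C_2$ such that $\mathcal A\cup\mathcal C_1$ and $\mathcal B\cup\mathcal C_2$ have no common ancestor.*

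**Proof** Call a sequence of nodes a *link* if its inner terms lie in $\mathcal C$ and consecutive terms have a common ancestor. A link from $\mathcal A$ to $\mathcal B$ rules out the partition. If there is no such link, we may take for $\mathcal C_1$ the nodes of $\mathcal C$ linked to $\mathcal A$. So it suffices to show that links correspond to trails with all colliders in $\mathrm{an}(\mathcal C)$.

Given such a trail, cut it at its colliders. The ends of each piece have a common ancestor. Replacing each collider by a descendant in $\mathcal C$ gives a link.

Conversely, a link gives a walk, possibly with repeated nodes, whose colliders lie in $\mathrm{an}(\mathcal C)$. Take a shortest such walk with the same endpoints. If a node $v$ occurs twice, delete the part between the two occurrences. The only possible new collider is $v$. In that case, following the arrows from the first occurrence of $v$ leads to a collider of the old walk, so $v\in\mathrm{an}(\mathcal C)$. This contradicts minimality, so the walk is a trail. ■

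A stationary process need not be a function of its innovations. For example, a stationary random walk on the circle has a uniform position that is independent of all its increments. We therefore obtain Theorem 3.3 by a limit, using the next proposition. For finite spaces the proposition is due to Rosset et al. (2018). The array in our proof is the one used by Navascués and Wolfe (2020), and the compactness argument is familiar from graph limits (Diaconis and Janson, 2008).

**Proposition 4.2** *For any Polish spaces and any sets $J(v)\subseteq\{1,\dots,k\}$, the set of laws of the form (2) is weakly closed.*

**Proof** We use the Aldous–Hoover theorem in the following form (Kallenberg, 2005, Corollary 7.23). Let $(Z_{\mathbf i})_{\mathbf i\in\mathbb N^k}$ be an array with entries in a Polish space. Suppose that its law is invariant under separate permutations of the $k$ indices. Then it has the same law as
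$$\Big(g\big(\xi_{I,\mathbf i|_I}:I\subseteq\{1,\dots,k\}\big)\Big)_{\mathbf i\in\mathbb N^k},\tag{4}$$
where $g$ is Borel and the $\xi$'s are independent uniform variables.

Let $\mu_m\to\mu$ weakly, where $\mu_m$ is given by functions $f^m_v$. Take independent uniform variables $U_{j,i}$ and put
$$Z^m_{\mathbf i,v}=f_v^m\big(U_{j,i_j}:j\in J(v)\big).$$
Every entry $Z^m_{\mathbf i}$ has law $\mu_m$. Hence the arrays are tight, and a subsequence converges in law to an array $Z$. The following properties pass to the limit:

1. The law is invariant under separate permutations of the indices.
2. The diagonal entries $Z_{(i,\dots,i)}$ are independent, each with law $\mu$.
3. $Z_{\mathbf i,v}=Z_{\mathbf i',v}$ almost surely whenever $\mathbf i$ and $\mathbf i'$ agree on $J(v)$.

By property 1, we may assume that $Z$ is given by (4), with $g=(g_v)$.

Apply property 3 with $\mathbf i=(1,\dots,1)$, and with $\mathbf i'$ equal to 1 on $J(v)$ and to 2 elsewhere. It says that $g_v$ is almost surely unchanged when its arguments with $I\not\subseteq J(v)$ are redrawn independently. By Fubini's theorem, we may assume that $g_v$ depends only on the arguments with $I\subseteq J(v)$.

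Given $\xi_\varnothing$, the diagonal entries are independent and identically distributed. By property 2 and the law of large numbers, their conditional law is almost surely $\mu$. Fix a value of $\xi_\varnothing$ for which it is $\mu$. Group the other arguments of $Z_{(1,\dots,1)}$ into $U_j=(\xi_I:\min I=j)$. These groups are independent, and $g_v$ uses only those with $j\in J(v)$. ■

**Proof of Theorem 3.3** (a) Fix an integer $s$ and condition on $\mathcal F_s$. The past is now deterministic. The future can be generated from independent noises $\xi_u$, one for each node, so that $\mathbf X_v$ is a Borel function of $(\xi_u:u\in\mathrm{an}(v))$:

- In case (D), represent the conditional law of $X_u(t)$ as a Borel function of the past of $\mathrm{pa}(u)$ and a new uniform variable $\xi_u(t)$. Then use induction on $t$.
- In case (J), let $\xi_u$ be a Poisson process with uniform marks whose rate bounds the total jump rate of $u$. The marks and the parents' states decide the jumps.
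- In case (S), let $\xi_u$ be the increments of $W_u$ after time $s$. The equations for $\mathrm{an}(v)$ form a closed system with a unique strong solution.

Now merge the noises into $U_j=(\xi_u:j(u)=j)$, as in the reduction of latent variables in Evans (2016). If $u\in\mathrm{an}(v)$, then $j(u)\in J(v)$. So the conditional law $Q_s$ of the trajectories given $\mathcal F_s$ is almost surely a source law.

Apply the reverse martingale theorem to a countable convergence-determining family of bounded continuous functions. It shows that, almost surely, $Q_s$ converges weakly as $s\to-\infty$ to the conditional law given $\mathcal F_{-\infty}$. Proposition 4.2 proves (a).

(b) The first assertion follows from (a). For the second, let $\pi$ be an equilibrium. Dominated convergence gives $P^th\to\int h\,d\pi$ in $L^1(\pi)$ for bounded continuous $h$. Since $P^t$ is a contraction of $L^1(\pi)$, the same holds for every $h\in L^1(\pi)$.

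Let $Z$ be a bounded function of $(X(t):t\ge m)$. By the Markov property, $\mathbb E(Z\mid\mathcal F_m)=h(X(m))$ for some bounded $h$. Hence
$$\mathbb E(Z\mid\mathcal F_s)=P^{m-s}h(X(s))\longrightarrow\mathbb EZ\quad\text{in }L^1\text{ as }s\to-\infty.$$
Such variables $Z$ are dense in $L^1(\sigma(\mathbf X))$, so $\mathcal F_{-\infty}$ is trivial. ■

**Proof of Corollary 3.4** Take the partition from Lemma 4.1. In (2), the vectors $Y_{\mathcal A\cup\mathcal C_1}$ and $Y_{\mathcal B\cup\mathcal C_2}$ use disjoint sets of the $U_j$, so they are independent. Therefore $Y_{\mathcal A}\perp\!\!\!\perp Y_{\mathcal B}\mid Y_{\mathcal C}$. By Theorem 3.3 this applies to $Y_v=X_v(T)$, which is a measurable function of $\mathbf X_v$. ■

For approximation in total variation, a node cannot permanently store auxiliary information, because that would change its law. The next construction stores such information only for a vanishing fraction of the time.

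**Lemma 4.3** *Let the state spaces be all $\mathbb N_0$ or all $\mathbb R$. Number the sources in any order and put $H(v)=\{u\in\mathrm{an}(v):j(u)>j(v)\}$. Let $\mu$ be the law of a vector satisfying*
$$Y_v=g_v\big(U_{j(v)},Y_{H(v)}\big),\qquad v\in\mathcal V,\tag{5}$$
*with independent $U_j$ and Borel $g_v$. Then $\mu$ is a total variation limit of equilibria of uniformly ergodic chains (1).*

**Proof** *Reserving states.* In the case $\mathbb N_0$, replace each $g_v$ by $\min(g_v,N)$. This changes $\mu$ arbitrarily little when $N$ is large. Put $D=\{0,\dots,N\}$. There are finitely many maps $D^{H(v)}\to D$, so we may now assume that every $U_j$ takes finitely many values.

In the case $\mathbb R$, choose a Cantor set that is null for every marginal of $\mu$. One exists because $\mathbb R$ contains uncountably many disjoint Cantor sets. Let $D$ be its complement. Redefine the $g_v$ to take values in $D$, which leaves $\mu$ unchanged.

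*The chain.* The state of a node consists of a *display* in $D$, some message *slots* and a *memory*. There are $k$ trigger channels, the $j$th starting at $r_j$. There is also one report channel starting at each node. Each channel follows a tree of shortest paths from its origin to all descendants of the origin, and has a slot at every node of this tree.

At each step the following happens, with independent coin tosses.

1. With probability $\varepsilon^{j+1}$, the root $r_j$ emits a new copy of $U_j$ into its own slot of trigger channel $j$. Otherwise this slot becomes empty.
2. With probability $\varepsilon$, a node emits its previous display into its own slot of its report channel. Otherwise this slot becomes empty.
3. Every other slot takes the previous content of its parent slot in the same channel.
4. If $v$ now has a message in trigger channel $j(v)$, it overwrites its memory with this message. While its memory is nonempty, it stores the first report to arrive from each $u\in H(v)$. Once it has all of them, it sets its display according to (5) and empties its memory.

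Displays change in no other way.

A node is *idle* if its slots and memory are empty. Identify an idle state with its display. Encode all other states by a Borel injection into $\mathbb S_v\setminus D$, and let unused points behave like one fixed idle state. This defines a kernel of the form (1).

*Its equilibrium.* Put $T=\lceil\varepsilon^{-k-2}\rceil$ and $L=\lceil\varepsilon^{-3/2}\rceil$. Let $\tau_j$ be the last emission time on trigger channel $j$ in $[1,T]$, and put $\tau_0=T$. Let $\Gamma$ be the event that:

- all $\tau_j$ exist, $\tau_k>n$, and $\tau_j+L+3n\le\tau_{j-1}$ for $1\le j\le k$;
- every node emits a report in each interval $(\tau_j+n,\tau_j+n+L]$, $1\le j\le k$;
- no report is emitted in $(T-n,T]$.

As $\varepsilon\to0$, each $\varepsilon^{j+1}(T-\tau_j)$ converges in law to an exponential variable. Also $\varepsilon^2L\to0$ and $\varepsilon L\to\infty$. Hence $\mathbb P(\Gamma)\to1$.

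Let $Y$ solve (5), with $U_j$ the message emitted at time $\tau_j$. We claim that on $\Gamma$, from any initial state, every node $v$ of level $j$ displays $Y_v$ and has empty memory throughout $[\tau_j+L+2n,T]$. We use downward induction on $j$.

The initial messages have disappeared by time $n$. Node $v$ receives its last trigger in $[\tau_j,\tau_j+n)$. The reports it then stores contain displays from time $\tau_j-n$ or later. By induction these equal $Y_u$ for $u\in H(v)$. All the required reports arrive by time $\tau_j+L+2n$, which proves the claim.

On $\Gamma$ all slots are empty at time $T$, so $X(T)=Y$. The values of the trigger messages are independent of the emission times. Thus
$$P^T(x,\cdot)\ge\mathbb P(\Gamma)\,\mu\qquad\text{for every }x.$$
By Doeblin's theorem the chain is uniformly ergodic. Its equilibrium satisfies $\pi\ge\mathbb P(\Gamma)\mu$, so $\|\pi-\mu\|\le1-\mathbb P(\Gamma)$. ■

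**Proof of Theorem 3.5** In each part, one inclusion follows from Theorem 3.3 and Proposition 4.2. For the other, let $\mu$ be given by (2).

(a) Give node $v$ registers $Z_{v,j,l}\in[0,1]$ for $j\in J(v)$ and $d_j(v)\le l\le n$. At each step, $r_j$ puts a new uniform variable $U_j(t)$ into $Z_{r_j,j,0}$. Every other register $(j,l)$ copies the previous content of register $(j,l-1)$. It reads this from $v$ itself if $l>d_j(v)$, and from $p_j(v)$ otherwise.

After $n+1$ steps, $Z_{v,j,l}(t)=U_j(t-l)$ regardless of the initial state. The chain is then in equilibrium, and $\big(f_v(Z_{v,j,n}:j\in J(v))\big)_v$ has law $\mu$.

(c) Each $f_v$ is a limit in measure of functions that are constant on the cubes of a dyadic grid. In the case $\mathbb N_0$, we may therefore assume, with an arbitrarily small error in total variation, that the $U_j$ take finitely many values in $\mathbb N_0$.

Number the sources and choose the roots so that $r_j\notin\mathcal O$ for $j\ge2$. Redefine $Y_{r_j}=U_j$ for these $j$, which leaves the $\mathcal O$-marginal unchanged. Since $r_j\in H(v)$ for $j\in J(v)\setminus\{j(v)\}$, the new vector satisfies (5). Lemma 4.3 applies.

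(b) By the same approximation, we may assume that the $U_j$ are uniform on a finite set $\mathbb U$. After a small perturbation, each $f_v:\mathbb U^{J(v)}\to\mathbb R$ is injective. Now $U_j$ is a function of $Y_{r_j}$, so (5) holds and Lemma 4.3 settles discrete time.

Call the values of $f_v$ the *codes* of $v$. A code determines registers $(z_{v,j})_{j\in J(v)}$. A configuration of codes is *consistent* if $z_{v,j}=z_{r_j,j}$ for all $v$ and $j\in J(v)$. Thus $\mu$ is uniform on the consistent configurations.

The *target* of a non-root $v$ is $f_v(z_{p_j(v),j}:j\in J(v))$. The target of a root is its current code. To *update* a node is to replace its code by its target. For $j=1,\dots,k$ in turn, list the descendants of $r_j$ by increasing depth. The resulting list has some length $M$ and contains every node. Performing these updates makes any configuration consistent. Extra updates do no harm: once register $j$ is correct along a tree path from $r_j$, it stays correct.

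To obtain a CTBN, let each root redraw its code uniformly at rate $\varepsilon$, and let every other node update at rate 1. A fixed consistent configuration is accessible from every state, so the process converges to a unique stationary law. Under this law the roots are independent and uniform. With probability tending to 1 as $\varepsilon\to0$, an interval of length $\varepsilon^{-1/2}$ contains no redrawing and contains the non-root updates of our list as a subsequence. Hence the equilibrium tends to $\mu$.

Diffusions are treated in Appendix A. ■

**Proof of Corollary 3.6** Write $u\sim v$ if $u$ and $v$ have a common ancestor. By Lemma 4.1, this relation and the c-separations determine each other. The set $\mathrm{Src}(\mathcal G)$ determines $\sim$, because $u\sim v$ holds exactly when some source law makes $Y_u$ and $Y_v$ dependent.

Conversely, put $F_j=\{v:j\in J(v)\}$. No $F_j$ contains another, and $\{u:u\sim v\}=\bigcup_{j\in J(v)}F_j$. So the $F_j$ are the minimal sets of the form $\{u:u\sim v\}$. They determine $\mathrm{Src}(\mathcal G)$. Now apply Theorem 3.5(b). ■

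**Proof of Theorem 3.8**

*Proof of part (a).* Suppose there is a crossing pair, and take $i,j,x,y$ as in (3). Consider binary variables of the form (2). Let $U_i^p$ have the law of $U_i$ given $Y_x=p$, and let $U_j^q$ have the law of $U_j$ given $Y_y=q$. Take these four variables independent of one another and of the remaining $U$'s.

Let $A_p$ be $f_a$ evaluated with $U_i^p$, and let $B_q$ be $f_b$ evaluated with $U_j^q$. Since $j\notin J(a)$ and $i\notin J(b)$, the pair $(A_p,B_q)$ has the conditional law of $(Y_a,Y_b)$ given $Y_x=p,Y_y=q$. The four equations $A_p\oplus B_q=pq$ sum to $0=1$, so at most three of them hold. This proves (3).

Now take the distribution of Popescu and Rohrlich (1994). Here $Y_x,Y_y,Y_a$ are independent fair bits, $Y_b=Y_a\oplus Y_xY_y$, and all other components are constant. The left side of (3) equals 4, so this is not a source law.

Two nonempty subsets of $\{x,a,b,y\}$ without a common ancestor are contained, up to order, in $(\{x\},\{b,y\})$ or in $(\{x,a\},\{y\})$. In both cases the corresponding vectors are independent. By Lemma 4.1 the law lies in $\mathrm{CI}(\mathcal G)$.

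Conversely, suppose there is no crossing pair, and let $\mu\in\mathrm{CI}(\mathcal G)$. Order the nodes by nondecreasing $|J(v)|$. Let $\Pi(v)$ consist of the earlier nodes $u$ with $J(u)\subseteq J(v)$. Every other earlier node has its set $J$ disjoint from $J(v)$. Under $\mu$, those other nodes are therefore jointly independent of $\Pi(v)\cup\{v\}$. It follows that $\mu$ is generated by
$$Y_v=h_v\big(Y_{\Pi(v)},\xi_v\big)\tag{6}$$
with independent uniform $\xi_v$. Then $Y_v$ uses only those $\xi_u$ with $J(u)\subseteq J(v)$. Putting $U_j=(\xi_u:j(u)=j)$ gives (2). The assertion about weak density follows from Theorem 3.5(b).

*Proof of part (b).* Label two points of each state space 0 and 1. For $p,q\in\{0,1\}$, let $e_{pq}$ be the state with
$$x_a=p,\qquad x_c=q,\qquad x_b=x_{b'}=pq,$$
and zeros elsewhere. Let $\mu$ be uniform on the set $E$ of these four states. It is a source law: draw $p$ at a source in $J(a)$ and $q$ at a source in $J(c)$.

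Suppose that an equilibrium $\pi$ of a kernel (1) satisfies $\|\pi-\mu\|\le\varepsilon=10^{-4}$. Run four copies of the chain from the states $e_{pq}$, using the same independent innovations $\xi_v(t)$ in every copy. Let $\Gamma_t$ be the event that all four copies are in $E$ at time $t$. Stationarity gives, for every $t$,
$$\mathbb P(\Gamma_t^c)\le\sum_{e\in E}P^t(e,E^c)\le\frac{\pi(E^c)}{\min_{e\in E}\pi(e)}\le5\varepsilon,\qquad\|\mu P^t-\mu\|\le2\varepsilon.\tag{7}$$

None of $c,b,b'$ is an ancestor of $a$. So the value at $a$ at time $t$, in the copy started from $e_{pq}$, does not depend on $q$. Call it $A_p$. Similarly, the value at $c$ does not depend on $p$. Call it $C_q$. The pairs $(A_0,A_1)$ and $(C_0,C_1)$ are independent, because $a$ and $c$ have no common ancestor.

The states $e_{00}$ and $e_{10}$ differ only at $a\notin\mathrm{an}(b)$, so their copies agree at $b$. On $\Gamma_t$ this means $A_0C_0=A_1C_0$. Using $b'$ in the same way gives $A_0C_0=A_0C_1$ on $\Gamma_t$. By independence,
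$$\mathbb P(C_0=1)\,\mathbb P(A_0\ne A_1)\le5\varepsilon,\qquad\mathbb P(A_0=1)\,\mathbb P(C_0\ne C_1)\le5\varepsilon.\tag{8}$$

Put $u_t=P^t(e_{00},\{e_{00}\})$. We claim that for every $t\ge1$,
$$u_t\ge0.79\qquad\text{or}\qquad\|P^t(e_{00},\cdot)-\mu\|\le107\varepsilon.\tag{9}$$
If $\mathbb P(A_0=1)$ and $\mathbb P(C_0=1)$ are both below $0.1$, then $u_t\ge0.8-5\varepsilon$ and the first alternative holds.

Otherwise, by symmetry, assume $\mathbb P(C_0=1)\ge0.1$. Then (8) gives $\mathbb P(A_0\ne A_1)\le50\varepsilon$. The second bound in (7) gives $\mathbb P(A_0=1)\ge\frac12-27\varepsilon>0.1$. Using (8) again, $\mathbb P(C_0\ne C_1)\le50\varepsilon$. A state in $E$ is determined by its values at $a$ and $c$, so all four copies coincide with probability at least $1-105\varepsilon$. Hence $\|P^t(e_{00},\cdot)-\mu P^t\|\le105\varepsilon$, and (7) yields the second alternative.

The second alternative is impossible for $t=1$. Indeed, $\nu=P(e_{00},\cdot)$ is a product measure, so
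$$\nu(e_{10})\,\nu(e_{01})=\nu(e_{00})\,\nu(e^*),$$
where $e^*\notin E$ has ones at $a$ and $c$ only. The left side would exceed $0.05$, while the right side would be below $0.011$. Thus $u_1\ge0.79$.

If $u_t\ge0.79$, then $u_{t+1}\ge u_tu_1>0.6$. This excludes the second alternative at time $t+1$, so $u_{t+1}\ge0.79$. By induction the bound holds for all $t$.

Since $e_{00}$ is an atom of $\pi$, we have $P^t(e_{00},\cdot)\to\pi$ weakly. Singletons are closed, so $\pi(e_{00})\ge0.79$. This contradicts $\|\pi-\mu\|\le\varepsilon$.

*Proof of part (c).* Necessity follows from (a), (b), Corollary 3.4 and Proposition 4.2.

For sufficiency, suppose that neither configuration occurs. Any two sets $J(v)$ are nested or disjoint. So the distinct sets $J(v)$ form a forest under inclusion, whose leaves are the singletons. Mark a child $S'$ of a set $S$ if there are nodes $u,v$ with
$$J(u)\subseteq S',\qquad S\subseteq J(v),\qquad u\notin\mathrm{an}(v).$$
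Two marked children of the same set would give a blind quadruple. We can therefore renumber the sources in depth-first order, always visiting the marked child first if there is one.

If $J(u)\subseteq J(v)$ and $u\notin\mathrm{an}(v)$, then every step from $J(v)$ down to $J(u)$ leads to a marked child. Hence $j(u)=j(v)$. Equivalently,
$$J(u)\subseteq J(v)\ \text{ and }\ j(u)>j(v)\quad\Longrightarrow\quad u\in H(v).\tag{10}$$

Represent $\mu\in\mathrm{CI}(\mathcal G)$ by (6). In the equation for $v$, repeatedly substitute the equations of nodes of the same level. This expresses $Y_v$ through $U_{j(v)}=(\xi_u:j(u)=j(v))$ and variables $Y_u$ with $J(u)\subseteq J(v)$ and $j(u)>j(v)$. By (10), the expression has the form (5). Lemma 4.3 completes the proof. ■

## 5. Summary

For real state spaces, the results on discrete time equilibria are collected below. The weak closure is the same for CTBNs and for diffusions.

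| Property of $\mathcal G$ | Example | Weak closure of $\mathrm{Eq}$ | Total variation closure of $\mathrm{Eq}$ |
|---|---|---|---|
| No crossing pair, no blind quadruple | $\mathcal G_3$ | $\mathrm{Src}=\mathrm{CI}$ | $\mathrm{CI}$ |
| No crossing pair, some blind quadruple | $\mathcal G_2$ | $\mathrm{Src}=\mathrm{CI}$ | strictly smaller than $\mathrm{Src}$ |
| Some crossing pair | $\mathcal G_1$ | $\mathrm{Src}\subsetneq\mathrm{CI}$ | contained in $\mathrm{Src}$ |

In the last two rows we have not determined the total variation closure when every node is observed. Theorem 3.5(c) determines it once a node is hidden in all sources but one. The converse results concern the law at a single time, and they do not cover finite state spaces of a prescribed size.

## Appendix A. Proof of Theorem 3.5(b) for diffusions

We keep the codes, the targets and the list of $M$ updates from Section 4. A diffusion cannot jump to its target, and on the way it may pass other codes and mislead its children. We therefore let the drift attract a node only when it is already close to its target. The noise does the travelling.

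**The drift.** Take $\delta>0$ so small that distinct codes of a node are more than $10\delta$ apart. Let $I_v$ be the smallest interval containing the closed $\delta$-neighbourhoods of the codes of $v$. Choose smooth Lipschitz functions as follows.

- The function $\psi$ is odd, positive on $(0,\delta)$ and zero on $[\delta,\infty)$.
- The function $\varphi_v$ is zero on $I_v$, negative to its left and positive to its right. For large $|y|$ it equals $y$.
- For a root $v$ and each code $c$ of $v$, put $\chi_{v,c}\equiv1$.
- For a non-root $v$, the function $\chi_{v,c}$ takes values in $[0,1]$ and depends only on the coordinates $p_j(v)$, $j\in J(v)$. When each of these is within $4\delta$ of a code, it equals 1 if $c$ is the resulting target, and 0 otherwise.

For $K>0$, set $\sigma_v\equiv1$ and
$$b_v(x)=-K\Big(\varphi_v(x_v)+\sum_c\chi_{v,c}(x)\,\psi(x_v-c)\Big).$$
This drift has the form required in (S) and differs from $-Kx$ by a bounded function. Such a diffusion has a unique stationary law $\pi_K$, with finite second moments, and converges to it in total variation from every point (Khasminskii, 2012, Chapter 4).

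Within $4\delta$ of a code, the drift of a coordinate never points away from that code. This gives the following pathwise property.

**(P)** Suppose a coordinate starts at distance $d$ from a code, and its Brownian motion has oscillation at most $\eta$ on a time interval, where $d+\eta<4\delta$. Then the coordinate stays within $d+\eta$ of the code on that interval.

Let $B=\{x:\mathrm{dist}(x_v,I_v)\le\delta\text{ for all }v\}$. Let $G\subseteq B$ be the set of points within $\delta/2$, in the maximum norm, of a consistent configuration. We show that $\pi_K(G)\to1$ as $K\to\infty$.

**Step 1: $\pi_K(B)\to1$.** Apply Itô's formula in the stationary regime to a primitive of $\varphi_v$. Since $b_v\varphi_v=-K\varphi_v^2$, we get
$$K\int\varphi_v(x_v)^2\,d\pi_K=\frac12\int\varphi_v'(x_v)\,d\pi_K.$$
The right side is bounded uniformly in $K$. Also $|\varphi_v|$ is bounded away from zero at distances greater than $\delta$ from $I_v$. So $\pi_K(B^c)=O(1/K)$.

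**Step 2: reaching $G$.** We claim that from any $x\in B$, the process hits $G$ by time $M+1$ with probability at least some $\rho>0$ that does not depend on $x$ or $K$.

A coordinate that starts farther than $2\delta$ from all codes lies between two of them. It has no drift until it comes within $2\delta$ of one. So, for every coordinate, the first time it is within $2\delta$ of a code is a stopping time of its own Brownian motion. With probability bounded below, this time is at most 1 and the Brownian motion oscillates by at most $\delta$ during the next unit of time. These events are independent for different nodes. On their intersection, (P) shows that every coordinate is within $3\delta$ of a code at time 1.

We now carry out the $M$ updates. Put $\eta=\delta/(2M)$ and $\Lambda=\max_v|I_v|+10\delta$. To update $v$ to its target $c$, require two things during the next unit of time:

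- every other Brownian motion oscillates by at most $\eta$;
- the increment of $W_v$ stays within $\eta$ of the linear function of slope $\pm\Lambda$, with the sign pointing towards $c$.

This event has a fixed positive probability. By (P), each update increases the distance of the other coordinates from their codes by at most $\eta$. These distances stay below $3\delta+M\eta<4\delta$, so the target of $v$ does not change during its update.

Until $X_v$ hits $c$, its drift never points away from $c$. For a non-root, this holds because $\chi_{v,c'}=0$ for $c'\ne c$. For a root, it holds because $X_v$ stays within $4\delta$ of $c$. Hence $X_v$ hits $c$ within one unit of time. We start the next update at that moment.

At the end, every coordinate has hit its final code and has since moved by at most $M\eta=\delta/2$. The final codes are consistent, so the process is in $G$. The strong Markov property gives the claim.

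**Step 3: staying in $G$.** Put $T=M+2$. We claim that a process started in $G$ lies in $G$ throughout $[1,T]$ with probability $1-o(1)$, uniformly in the starting point.

Let $(c_v)$ be the nearby consistent configuration, and put $\Delta_v=X_v-c_v$. Until some $|\Delta_v|$ reaches $3\delta/4$, the drift of $v$ is $-K\psi(\Delta_v)$. Let $m>0$ be the minimum of $\psi$ on $[\delta/4,3\delta/4]$. By continuity of Brownian paths, with probability tending to 1 we have
$$|W_v(t)-W_v(s)|<\delta/4+Km(t-s)/2\qquad\text{for all }v\text{ and }0\le s\le t\le T.$$

Work on this event. Consider a time $t\le T$, no later than the first time some $|\Delta_u|$ reaches $3\delta/4$, at which $|\Delta_v(t)|>\delta/4$. Let $s$ be the last earlier time with $|\Delta_v(s)|\le\delta/4$, or $s=0$ if there is none. Then
$$|\Delta_v(t)|<|\Delta_v(s)|+\delta/4-Km(t-s)/2.$$
Since $|\Delta_v(s)|\le\delta/2$, the value $3\delta/4$ is never reached. If also $t\ge1$ and $Km\ge\delta$, the same bound gives $|\Delta_v(t)|\le\delta/2$ in both cases for $s$. This proves the claim.

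**Step 4: conclusion.** By Steps 2 and 3, for large $K$ we have $P^T(x,G)\ge\rho/2$ on $B$ and $P^T(x,G)\ge1-o(1)$ on $G$. Stationarity gives
$$\pi_K(G)\ge(1-o(1))\,\pi_K(G)+\frac\rho2\,\pi_K(B\setminus G).$$
Together with Step 1, this shows that $\pi_K(G)\to1$.

The roots are independent one-dimensional diffusions. The stationary density of a root $v$ is proportional to $\exp(2\int^y b_v)$. Since $\psi$ is odd, this density gives equal mass to the $\delta/2$-neighbourhoods of all codes of $v$. A consistent configuration is determined by its roots, so each of the $|\mathbb U|^k$ boxes that make up $G$ has probability tending to $|\mathbb U|^{-k}$.

Thus, for large $K$, the Prokhorov distance between $\pi_K$ and $\mu$ in the maximum norm is at most $\delta$. Since $\delta$ can be arbitrarily small, the proof is complete. ■
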